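# Infixes Are Definable from Prefixes and *Meets* over Finite Homogeneous Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzelli, Montanari, Peron, and Sala proved that the interval logic $\mathsf{ABD}_{hom}$ of the relations *Meets*, *Begins*, and *During* is EXPSPACE-complete over finite homogeneous models. Their procedure exploits a weakness of the logic: as the right endpoint of an interval advances, little can change apart from the *Meets* requests. We ask whether this is its only weakness, and how much the infix modality contributes. We prove that every $\mathsf{ABD}_{hom}$ formula of length $n$ is equivalent, on all intervals of homogeneous models over finite orders and over $\mathbb N$, to an $\mathsf{AB}_{hom}$ formula with $O(n^5)$ distinct subformulas. Over finite models, the two logics define exactly the first-order interval properties that ignore the past and share that weakness, and this condition is decidable. Without *Meets*, infixes are essential: up to a final delay that depends on the language, $\mathsf{BD}_{hom}$ defines exactly the star-free languages in which membership changes boundedly often along the prefixes of a word.

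## 1 Introduction

A formula of Halpern and Shoham's logic $\mathsf{HS}$ [11] denotes a set of intervals. Under the *homogeneity assumption*, a finite model is a word, and so a formula denotes a first-order binary relation on its positions. Much is known about the complexity of the resulting fragments. Satisfiability is PSPACE-complete for the logic $\mathsf{BD}_{hom}$ of prefixes and infixes [3]. It is EXPSPACE-complete for its extension $\mathsf{ABD}_{hom}$ with *Meets* [1, 2] and for the logic $\mathsf{BE}_{hom}$ of prefixes and suffixes [9].

The upper bound of [1] starts from two properties of *columns*, a column being the sequence of intervals with a given left endpoint.

- **Columns are monotone.** Along a column, proposition letters are only lost, and prefix and infix requests are only gained. The remaining requests depend on the right endpoint alone.
- **Similar columns do not overtake each other.** If two columns go through the same sequence of types, called their *shading*, then the left one reaches each type no later than the right one.

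In [1], these properties serve to contract models. We use them to answer a different question: *which interval properties do these logics define, and are all three modalities needed?*

The closest result that we know of concerns properties of whole models. Evaluated at the initial point of a trace, $\mathsf{AB}_{hom}$ and $\mathsf{HS}_{hom}$ both have the power of LTL, and $\mathsf{BE}_{hom}$ defines the star-free languages of finite words [4]. These equivalences pass through first-order logic and give no polynomial translation into $\mathsf{AB}_{hom}$. They also do not extend to arbitrary intervals, where, as we shall see, $\mathsf{ABD}_{hom}$ cannot express the suffix modality. Without homogeneity, the infix modality is not definable in $\mathsf{AB}$ (see [2]), and it is undecidable on its own [14].

We obtain three main results.

(i) The infix modality can be eliminated from $\mathsf{ABD}_{hom}$ in polynomial time, if the output may share subformulas. The translation preserves truth on every interval and adds no proposition letters. Its key is the second property above. Marking minimal witnesses is also the idea behind the normal form of [9], where the marks are fresh letters and only satisfiability is preserved. Here the marks must be defined within $\mathsf{AB}_{hom}$.

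(ii) Over finite models, the first property characterizes $\mathsf{ABD}_{hom}$ among the first-order interval properties that ignore the past. The characterization is effective. Adding the inverse of *Meets* removes both restrictions.

(iii) Up to a delay, the first property also characterizes $\mathsf{BD}_{hom}$ among the star-free languages. The class we obtain, the star-free Boolean combinations of right ideals, was described through automata and monoids by Jahn, Kufleitner, and Lauser [12]. We show that the prefix and infix operators generate it from the finite languages, with no other use of concatenation.

Section 2 fixes the notation and states the results. Sections 3, 4, and 5 prove them in turn, and Section 6 lists what remains open.

## 2 The logic $\mathsf{ABD}_{hom}$ and its interval properties

Let $\mathrm{Prop}$ be a finite nonempty set of proposition letters and let $\Sigma=2^{\mathrm{Prop}}$. Formulas are generated by
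$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle A\rangle\varphi\mid\langle B\rangle\varphi\mid\langle D\rangle\varphi .$$
Fragments are named after their modalities. The *length* $|\varphi|$ is the number of nodes of the parse tree of $\varphi$.

We identify a finite homogeneous model with a word $w=w_0\cdots w_N\in\Sigma^+$, and one over $\mathbb N$ with an infinite word. Models are finite unless stated otherwise. We write $w[x,y)=w_x\cdots w_{y-1}$ and $w[y..]=w_y\cdots w_N$. On an interval $[x,y]$, with $x\le y$:

- $p$ holds iff $p\in w_z$ for all $x\le z\le y$;
- $\langle A\rangle\psi$ holds iff $\psi$ holds on some $[y,y']$ with $y\le y'$;
- $\langle B\rangle\psi$ holds iff $\psi$ holds on some $[x,y']$ with $x\le y'<y$;
- $\langle D\rangle\psi$ holds iff $\psi$ holds on some $[x',y']$ with $x<x'\le y'<y$.

The other connectives and the duals $[A],[B],[D]$ are abbreviations. A formula holds *at* $x$ if it holds on $[x,x]$. We put
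$$\pi=[B]\bot,\qquad \mathit{first}(\theta)=(\pi\wedge\theta)\vee\langle B\rangle(\pi\wedge\theta),\qquad \mathit{last}(\theta)=\langle A\rangle(\pi\wedge\theta).$$
On $[x,y]$, these say that $x=y$, that $\theta$ holds at $x$, and that $\theta$ holds at $y$.

**Theorem 1.** *Given an $\mathsf{ABD}_{hom}$ formula $\varphi$, one can compute in polynomial time an $\mathsf{AB}_{hom}$ formula, represented with shared subformulas, that has $O(|\varphi|^5)$ distinct subformulas and holds on the same intervals as $\varphi$ in every homogeneous model, finite or over $\mathbb N$.*

Counting distinct subformulas is a common measure of size for these logics [5, 6]. The parse tree of the output may be exponentially larger.

An *interval property* $P$ is a set of triples $(w,x,y)$, where $[x,y]$ is an interval of the finite word $w$. It is *first-order* if it is defined by a first-order formula $\alpha(x,y)$ over $<$ and the letter predicates. It is *forward* if its truth depends only on the pair $(w[x,y),w[y..])$, in which case we also write $P(u,v)$.

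**Definition 1.** A forward property $P$ has *bounded variation modulo $A$* if there are a number $K$ and a colouring $c:\Sigma^+\to\{1,\dots,K\}$ with the following property. For all $w$, $x$, and $i$, the truth value of $P$ on $[x,y]$ changes at most $K$ times as $y$ increases through the positions $y\ge x$ with $c(w[y..])=i$.

The colouring is arbitrary: it need not be definable, or even computable.

**Theorem 2.** *For an interval property $P$ of finite homogeneous models, the following are equivalent:*

1. *$P$ is definable in $\mathsf{ABD}_{hom}$;*
2. *$P$ is definable in $\mathsf{AB}_{hom}$;*
3. *$P$ is first-order, forward, and of bounded variation modulo $A$.*

*Given a first-order formula for $P$, one can decide whether these conditions hold.*

A $\mathsf{BD}_{hom}$ formula never looks outside the current interval. It is thus described by the *language* it defines, namely the set of words $w\in\Sigma^+$ in which it holds on $[0,N]$. A language $L$ has *bounded variation* if, for some $K$, membership in $L$ changes at most $K$ times along the prefixes of any word.

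**Theorem 3.** *For $L\subseteq\Sigma^*$, the following are equivalent:*

1. *$L\Sigma^k$ is definable in $\mathsf{BD}_{hom}$ for some $k\ge1$;*
2. *$L\Sigma^k$ is definable in $\mathsf{BD}_{hom}$ for all sufficiently large $k$;*
3. *$L$ is star-free and has bounded variation.*

*No single delay $k$ works for all such $L$.*

We rely on the following classical facts about finite words (see [10]).

- **(F1)** A language is star-free iff it is first-order definable iff it is recognized by a morphism onto a finite aperiodic monoid [15, 17].
- **(F2)** From a first-order formula $\alpha(x,y)$, one can compute a morphism $h$ from $\Sigma^*$ onto a finite aperiodic monoid, and a table that gives the truth value of $\alpha$ from $h(w[0,x))$, $h(w[x,y))$, and $h(w[y..])$. It suffices to identify the words that satisfy the same sentences of a large enough quantifier rank.
- **(F3)** Every first-order language of nonempty words is definable in LTL with *Next* and *Until*. Every first-order formula with one free variable is expressible once *Previous* and *Since* are added [10, 13].

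As observed in [2, 4], *Next* $\theta$ and $\theta$ *Until* $\theta'$ are expressed at a point by
$$\langle A\rangle(\neg\pi\wedge[B]\pi\wedge\mathit{last}(\theta))\qquad\text{and}\qquad\langle A\rangle([B]\mathit{last}(\theta)\wedge\mathit{last}(\theta')).$$
Hence *every first-order property of the suffix $w[y..]$ is expressed at $y$ by an $\mathsf{AB}_{hom}$ formula.*

## 3 Infixes can be eliminated from $\mathsf{ABD}_{hom}$ in polynomial time

In this section, models are finite or over $\mathbb N$, and $\min\emptyset=\infty$.

To evaluate $\langle D\rangle\chi$ along column $x$, it is enough to follow one column to the right of $x$, the one on which $\chi$ is satisfied earliest. The difficulty is to recognize that column without using $\langle D\rangle$. The proof has four steps.

**Step 1:** Moving the left endpoint to a recognizable position.

A *test* is an $\mathsf{AB}_{hom}$ formula of the form $\langle A\rangle\theta$. In a given model, its truth depends only on the right endpoint. A *column formula* $\chi$ is built from $\top$ and tests by $\neg$, $\vee$, and $\langle B\rangle$. Its *skeleton* is the set of subformulas used in this construction, with tests regarded as atomic. Let $s(\chi)$ be the size of the skeleton, and let $b(\chi)$ be the number of its members of the form $\langle B\rangle\eta$.

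**Lemma 1.** *For column formulas $\nu$ and $\chi$, there is a column formula $\nu\triangleright\chi$ that holds on $[x,y]$ iff $\nu$ holds on $[x,z]$ for some $z\le y$ and, for the least such $z$, $\chi$ holds on $[z,y]$. It has no new tests, and*
$$b(\nu\triangleright\chi)\le b(\nu)+b(\chi)+1,\qquad s(\nu\triangleright\chi)\le s(\nu)+s(\chi)+O(b(\chi)+1).$$

*Proof.* Let $\gamma=\nu\vee\langle B\rangle\nu$. Define $\eta\mapsto\eta^\gamma$ on the skeleton of $\chi$ by leaving $\top$ and tests unchanged, commuting with $\neg$ and $\vee$, and putting $(\langle B\rangle\eta)^\gamma=\langle B\rangle(\gamma\wedge\eta^\gamma)$.

Fix $x$, and let $z$ be the least position such that $\nu$ holds on $[x,z]$. Then $\gamma$ holds on $[x,y]$ iff $z\le y$. By induction on $\eta$, for all $y\ge z$, the formula $\eta^\gamma$ holds on $[x,y]$ iff $\eta$ holds on $[z,y]$. We take $\nu\triangleright\chi=\gamma\wedge\chi^\gamma$. The bounds follow because $\gamma$ is shared. ∎

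**Step 2:** Shadings have short descriptions.

Fix a column formula $\chi$ and a model. Let $\beta=\langle B\rangle\chi$ and
$$f(x)=\min\{y:\beta\text{ holds on }[x,y]\}.$$
Then $\beta$ holds on $[x,y]$ iff $f(x)\le y$, and
$$\langle D\rangle\chi\text{ holds on }[x,y]\iff\min_{z>x}f(z)\le y.\tag{1}$$

Let $\beta_1,\dots,\beta_k$ be the $\langle B\rangle$-formulas in the skeleton of $\beta$, including $\beta$ itself. Put
$$S(x,y)=\{i:\beta_i\text{ holds on }[x,y]\}.$$
We have $S(x,x)=\emptyset$ and $S(x,y)\subseteq S(x,y+1)$. The set $S(x,y)$ and the position $y$ determine the truth value on $[x,y]$ of every formula of the skeleton. Therefore they also determine $S(x,y+1)$.

The *shading* of $x$ is the chain $\mathrm{Sh}(x)=\{S(x,y):y\ge x\}$. The next lemma is the version for column formulas of the ordering of equivalent columns in [1, Section 5].

**Lemma 2.** *If $x<x'$ and $\mathrm{Sh}(x)=\mathrm{Sh}(x')$, then $f(x)\le f(x')$.*

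*Proof.* We show that $S(x',y)\subseteq S(x,y)$ by induction on $y\ge x'$. For $y=x'$, the left side is empty. If the two sets are equal at $y$, they are equal at $y+1$. If $S(x',y)\subsetneq S(x,y)$, then $S(x',y+1)$ is either $S(x',y)$ or its immediate successor in the common chain. In both cases it is contained in $S(x,y)$, and so in $S(x,y+1)$. ∎

For $1\le i,j\le k$, consider the tests $\sigma_{ii}=\langle A\rangle\beta_i$ and, for $i\ne j$, $\sigma_{ij}=\langle A\rangle(\beta_i\wedge\neg\beta_j)$.

**Lemma 3.** *The truth values of these $k^2$ tests at $x$ determine $\mathrm{Sh}(x)$.*

*Proof.* Some member of $\mathrm{Sh}(x)$ contains $i$ iff $\sigma_{ii}$ holds at $x$. In that case, the least such member is $\{i\}\cup\{j\ne i:\sigma_{ij}\text{ fails at }x\}$. Every nonempty member of the chain is the least one containing some $i$, and $\emptyset$ is always a member. ∎

**Step 3:** A tournament among shadings.

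Lemma 2 compares columns with the same shading, but there may be exponentially many shadings. We merge them in $k^2$ rounds, forgetting one test in each round. A single formula handles all the merges of a round.

List the tests as $\sigma_1,\dots,\sigma_r$, with $r=k^2$. For $0\le j\le r$, write $x\sim_jx'$ if $\sigma_1,\dots,\sigma_j$ have the same truth values at $x$ and $x'$. Call $x$ a *$j$-leader* if $f(x)\le f(x')$ for all $x'>x$ with $x'\sim_jx$.

**Lemma 4.** *Let $C$ be a $\sim_j$-class with an element greater than $x$. Then $C$ contains a $j$-leader greater than $x$, and the least one, $z$, satisfies $f(z)=\min\{f(z'):z'\in C,\ z'>x\}$.*

*Proof.* Let $z$ be the least element of $C$ beyond $x$ at which the minimum is attained. It is a $j$-leader. Any $z'\in C$ with $x<z'<z$ has $f(z')>f(z)$, and so is not a $j$-leader. ∎

**Lemma 5.** *Define $\mu_r=\top$ and, for $j=r,\dots,1$,*
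$$\nu_j=\mathit{last}(\mu_j)\wedge\bigwedge_{i<j}\big(\mathit{first}(\sigma_i)\leftrightarrow\mathit{last}(\sigma_i)\big)\wedge\neg\big(\mathit{first}(\sigma_j)\leftrightarrow\mathit{last}(\sigma_j)\big),$$
$$\mu_{j-1}=\mu_j\wedge[A]\big((\nu_j\triangleright\beta)\to\beta\big).$$
*Then $\mu_j$ holds at $x$ iff $x$ is a $j$-leader.*

*Proof.* Each $\nu_j$ is a column formula, so the definition makes sense. By Lemmas 2 and 3, every position is an $r$-leader.

Assume the claim for $j\ge1$ and fix $x$. The $\sim_{j-1}$-class of $x$ consists of its $\sim_j$-class and of the set $C$ of positions that agree with $x$ on $\sigma_1,\dots,\sigma_{j-1}$ but not on $\sigma_j$. The set $C$ is empty or a $\sim_j$-class. Let $m=\min\{f(z):z\in C,\ z>x\}$. Then $x$ is a $(j-1)$-leader iff it is a $j$-leader and $f(x)\le m$.

The formula $\nu_j$ holds on $[x,z]$ iff $z$ is a $j$-leader in $C$, which forces $z>x$. By Lemmas 1 and 4, $\nu_j\triangleright\beta$ holds on $[x,y]$ iff $m\le y$. So the second conjunct of $\mu_{j-1}$ says that $m\le y$ implies $f(x)\le y$, for every position $y\ge x$. Since $m$ is either $\infty$ or a position beyond $x$, this is equivalent to $f(x)\le m$. ∎

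All positions are $\sim_0$-equivalent. From (1) and Lemmas 1, 4, and 5 we obtain the following.

**Corollary 1.** *The formula $\langle D\rangle\chi$ is equivalent to the column formula $(\neg\pi\wedge\mathit{last}(\mu_0))\triangleright\langle B\rangle\chi$.*

**Step 4:** The cost does not compound under nesting.

*Proof of Theorem 1.* We translate each subformula $\psi$ of $\varphi$ into an equivalent column formula $T(\psi)$. By homogeneity, we may put
$$T(p)=\mathit{last}(p)\wedge[B]\mathit{last}(p).$$
The map $T$ fixes $\top$ and commutes with $\neg$, $\vee$, $\langle A\rangle$, and $\langle B\rangle$. The formula $T(\langle D\rangle\psi)$ is given by Corollary 1 with $\chi=T(\psi)$.

In that formula, the whole tournament lies inside the single test $\mathit{last}(\mu_0)$. Tests are never opened or copied afterwards. Lemma 1 gives
$$b(T(\langle D\rangle\psi))\le b(\chi)+3,\qquad s(T(\langle D\rangle\psi))\le s(\chi)+O(b(\chi)+1).$$
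In all other cases, $b$ and $s$ exceed the sum of their values on the arguments by at most a constant. With $n=|\varphi|$, it follows that $b(T(\psi))=O(n)$ and $s(T(\psi))=O(n^2)$ for every $\psi$.

Each occurrence of $\langle D\rangle$ thus needs $r=O(n^2)$ rounds. A round creates $O(r)$ subformulas for $\nu_j$ and $O(n^2)$ for $\nu_j\triangleright\beta$. There are at most $n$ occurrences, so the total is $O(n^5)$, and the construction takes polynomial time. ∎

## 4 Bounded variation characterizes $\mathsf{ABD}_{hom}$

In Theorem 2, the implication $(2)\Rightarrow(1)$ is trivial. For $(1)\Rightarrow(3)$, the semantic clauses show that every formula defines a first-order forward property. Moreover, a formula is a Boolean combination of formulas $p$, $\langle B\rangle\psi$, $\langle D\rangle\psi$, and $\langle A\rangle\psi$. Those of the first three kinds change value at most once along a column. Those of the last kind depend only on $w[y..]$, and their truth values provide the colouring.

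We prove $(3)\Rightarrow(2)$ in three steps, through a condition on a finite graph.

**Step 1:** A forbidden pattern.

Let $P$ be first-order and forward, and let $h:\Sigma^*\to M$ be given by (F2). The graph $\mathcal G$ has vertex set $M\times h(\Sigma^+)$ and edges
$$(m,\;h(a)\,n)\xrightarrow{\ a\ }(m\,h(a),\;n)\qquad(a\in\Sigma,\ m\in M,\ n\in h(\Sigma^+)).$$
There is a set $F$ of vertices such that $P(u,v)$ holds iff $(h(u),h(v))\in F$. By a *component* we mean a strongly connected component of $\mathcal G$.

A *fork* is a pair of paths inside one component, with the same label and the same final vertex, one starting in $F$ and the other outside $F$.

**Lemma 6.** *If $P$ has bounded variation modulo $A$, then $\mathcal G$ has no fork.*

*Proof.* Let $K$ and $c$ be as in Definition 1. Suppose that $s_0\in F$ and $s_1\notin F$ both reach $t=(m,n)$ by paths labelled $\ell$ inside one component. The word $\ell$ is nonempty. For $i=0,1$, let $\ell_i$ label a path from $t$ to $s_i$. Then
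$$s_i=(m\,h(\ell_i),\,h(\ell)\,n),\qquad m\,h(\ell_i\ell)=m,\qquad h(\ell_i\ell)\,n=n.$$

Choose $u\in\Sigma^*$ and $v_0\in\Sigma^+$ with $h(u)=m$ and $h(v_0)=n$. We extend $v_0$ to the left, looking at each colour before choosing the corresponding truth value. Given $v_0,\dots,v_j$, let $i_j$ be the parity of the number of $j'<j$ with $c(\ell v_{j'})=c(\ell v_j)$, and put $v_{j+1}=\ell_{i_j}\ell v_j$.

Let $J=K(K+1)+1$ and $w=uv_J$. For $j<J$, let $y_j$ be the position where the suffix $\ell v_j$ starts, so that $y_0>y_1>\cdots$. By the equalities above, the interval $[0,y_j]$ yields the vertex $s_{i_j}$. It therefore satisfies $P$ iff $i_j=0$.

Some colour occurs at $K+2$ or more of the positions $y_j$, and the values $i_j$ alternate along them. This gives more than $K$ changes, a contradiction. ∎

**Step 2:** Monotone labellings are definable.

The following is the usual translation of partially ordered automata into temporal logic, applied along a column.

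**Lemma 7.** *Let $Q$ be a finite linear order. Suppose that each interval of each word has a label $q(x,y)\in Q$, with $q(x,y)\le q(x,y+1)$. Suppose also that a fragment containing $\mathsf{AB}_{hom}$ has formulas $\mathit{init}_s$ and $\mathit{step}_{s,t}$, for $s,t\in Q$, such that:*

- *$\mathit{init}_s$ holds at $x$ iff $q(x,x)=s$;*
- *if $y<N$ and $q(x,y)=s$, then $\mathit{step}_{s,t}$ holds at $y$ iff $q(x,y+1)=t$.*

*Then, for each $s$, some formula $\mathit{at}_s$ of that fragment holds on $[x,y]$ iff $q(x,y)=s$.*

*Proof.* By induction on $s$, put
$$\mathit{seen}_s=\mathit{first}(\mathit{init}_s)\vee\langle B\rangle\bigvee_{t<s}\big(\mathit{at}_t\wedge\mathit{last}(\mathit{step}_{t,s})\big),$$
$$\mathit{at}_s=\mathit{seen}_s\wedge[B]\big(\mathit{seen}_s\to\mathit{last}(\mathit{step}_{s,s})\big).$$
A column can enter $s$ only from a smaller label. Hence $\mathit{seen}_s$ holds on $[x,y]$ iff $q(x,y')=s$ for some $y'\le y$. The second conjunct of $\mathit{at}_s$ says that the column keeps the label $s$ from the first such $y'$ up to $y$. ∎

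**Step 3:** Ranking runs by the time at which they leave their component.

Ordering the runs of an automaton by seniority is a familiar device in determinization, and related ideas are used in [8] to recover binary relations from unary ones. Seniority depends on the past, which our logic cannot see. We order runs by their future instead.

**Lemma 8.** *If $\mathcal G$ has no fork, then $P$ is definable in $\mathsf{AB}_{hom}$.*

*Proof.* Order $M$ linearly in any way. Order the components linearly so that no edge leads to a smaller component. Fix a word $w$. For a position $y$ and $m\in M$, the *run from $(y,m)$* is the path
$$\rho_{y,m}(z)=\big(m\,h(w[y,z)),\;h(w[z..])\big),\qquad z=y,\dots,N.$$
Let $e$ be the last position at which the run is in its initial component. It lies in that component throughout $[y,e]$. Its *exit* is the pair $(e,\,m\,h(w[y,e)))$.

Order exits lexicographically, and let $E_y$ be the set of exits of the runs from $(y,m)$, for $m\in M$. Define $\kappa(y,m)=(C,d)$, where $C$ is the component of $\rho_{y,m}(y)$ and $d<|M|$ is the number of elements of $E_y$ greater than the exit of $\rho_{y,m}$. Order these pairs lexicographically too.

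*Claim 1. If $\kappa(y,m_1)=\kappa(y,m_2)$, then $\rho_{y,m_1}(y)\in F$ iff $\rho_{y,m_2}(y)\in F$. If moreover $y<N$, then $\kappa(y+1,m_1h(w_y))=\kappa(y+1,m_2h(w_y))$.*

The two runs have the same exit $(e,m')$. They thus reach the same vertex at $e$, by paths with the same label inside one component. As there is no fork, the first assertion follows. If $e=y$, then $m_1=m'=m_2$. If $e>y$, the two runs from $y+1$ still have the same component and the same exit. This proves the second assertion.

*Claim 2. If $y<N$, then $\kappa(y,m)\le\kappa(y+1,m\,h(w_y))$.*

Let $(e,m')$ be the exit of $\rho_{y,m}$. If $e=y$, the component increases. Otherwise, the component and the exit are unchanged. Every greater element of $E_y$ has first coordinate at least $e>y$, and so it also belongs to $E_{y+1}$. Hence $d$ does not decrease.

Now consider the following conditions on a position $y$:

- $\mathit{init}_s$: $\kappa(y,1)=s$;
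- $\mathit{step}_{s,t}$: $y<N$ and, for some $m$, $\kappa(y,m)=s$ and $\kappa(y+1,m\,h(w_y))=t$;
- $\mathit{out}_s$: for some $m$, $\kappa(y,m)=s$ and $\rho_{y,m}(y)\in F$.

They depend only on $w[y..]$. They are also first-order. Indeed, by (F1), the vertex of a run at a given position is first-order definable. Hence so is its exit, and $d$ is determined by finitely many comparisons between exits. The three conditions are therefore expressed at $y$ by $\mathsf{AB}_{hom}$ formulas.

Put $q(x,y)=\kappa(y,h(w[x,y)))$. By the two claims, Lemma 7 applies. By Claim 1, $P$ is defined by $\bigvee_s(\mathit{at}_s\wedge\mathit{last}(\mathit{out}_s))$. ∎

*Proof of Theorem 2.* Lemmas 6 and 8 give $(3)\Rightarrow(2)$. They also show that a first-order property is definable iff it is forward and its graph has no fork. It is forward iff the table in (F2) does not depend on its first argument. Forks can be found by reachability in $\mathcal G\times\mathcal G$. ∎

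As an example, consider the property "$x<y$ and $p$ holds at $y-1$", which is easily written with the prefix and suffix modalities. Let $h$ record whether a word is empty, ends with a letter containing $p$, or ends with a letter not containing $p$. The last two values, paired with any fixed second coordinate, give two vertices of one component, exactly one of which is in $F$. Any letter leads both to one of these two vertices, the same for both. This is a fork, so the property is not definable in $\mathsf{ABD}_{hom}$.

Access to the past removes the obstruction. Let $\langle\bar A\rangle\psi$ hold on $[x,y]$ iff $\psi$ holds on some $[x',x]$ with $x'\le x$.

**Proposition 1.** *Over finite homogeneous models, $\mathsf{A\bar AB}_{hom}$ defines exactly the first-order interval properties.*

*Proof.* Every formula is first-order. For the converse, *Previous* $\theta$ and $\theta$ *Since* $\theta'$ are expressed at a point by
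$$\langle\bar A\rangle(\neg\pi\wedge[B]\pi\wedge\mathit{first}(\theta))\qquad\text{and}\qquad\langle\bar A\rangle(\mathit{first}(\theta')\wedge\eta\wedge[B]\eta),$$
where $\eta=\pi\vee\mathit{last}(\theta)$. By (F3), every first-order property of one endpoint is expressible. By (F2), it remains to define the value of $h(w[x,y))$.

Let $g(x,y)$ be the least $x'$ with $h(w[x',y))=h(w[x,y))$, and let $G_y=\{g(x,y):x\le y\}$. Let $q(x,y)<|M|$ be the number of elements of $G_y$ below $g(x,y)$.

Two factors ending at the same position that have equal values still have equal values after one more letter. Hence $g(x,y+1)\le g(x,y)$ and $G_{y+1}\subseteq G_y\cup\{y+1\}$, which gives $q(x,y+1)\le q(x,y)$.

In a given word, $y$ and $q(x,y)$ determine $g(x,y)$, and thus $h(w[x,y))$ and $q(x,y+1)$. These dependencies are first-order properties of $y$, and the value of $q(x,x)$ is a first-order property of $x$. Lemma 7, with the order reversed, defines $q(x,y)$ and therefore $h(w[x,y))$. ∎

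## 5 Bounded variation characterizes $\mathsf{BD}_{hom}$ up to a delay

Without *Meets*, infixes cannot be eliminated: on words that start with the letter $\emptyset$, a $\mathsf B_{hom}$ formula sees only the length. In this section we determine how much they add.

In Theorem 3, $(2)\Rightarrow(1)$ is trivial. For $(1)\Rightarrow(3)$, the argument at the start of Section 4 shows that a definable language $L\Sigma^k$ is star-free and has bounded variation. For any letter $a$, we have $L=\{u:ua^k\in L\Sigma^k\}$, so $L$ is star-free by (F1). The changes of $L$ along the prefixes of $w$ reappear, $k$ positions later, as changes of $L\Sigma^k$ along the prefixes of $wa^k$. So $L$ has bounded variation.

The rest of the proof has three steps.

**Step 1:** Replacing concatenation by ideals.

Write ${\uparrow}K=\Sigma^*K\Sigma^*$. Let $\mathcal I$ be the least class of subsets of $\Sigma^*$ that contains the finite languages and is closed under Boolean operations and $K\mapsto{\uparrow}K$. Let $\mathcal C\supseteq\mathcal I$ be the least such class that is also closed under $K\mapsto K\Sigma^*$.

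**Lemma 9.** *Both classes are closed under $K\mapsto K\Sigma$, and $\mathcal I$ is closed under $K\mapsto\Sigma K$.*

*Proof.* The map $K\mapsto K\Sigma$ preserves finiteness and unions. It also satisfies
$$(\Sigma^*\setminus K)\Sigma=\Sigma^+\setminus K\Sigma,\qquad({\uparrow}K)\Sigma={\uparrow}(K\Sigma),\qquad(K\Sigma^*)\Sigma=(K\Sigma)\Sigma^*.$$
The first claim follows by structural induction, and the second is symmetric. ∎

Fix a morphism $h$ from $\Sigma^*$ onto a finite aperiodic monoid $M$, and write $[m]=h^{-1}(m)$. We use Green's preorders: $m\le_Rn$, $m\le_Ln$, and $m\le_Jn$ mean $m\in nM$, $m\in Mn$, and $m\in MnM$. The associated equivalences are $\equiv_R$, $\equiv_L$, and $\equiv_J$. The following facts are standard [16].

**(G)** If $m\le_Rn$ and $m\ge_Jn$, then $m\equiv_Rn$, and likewise for $L$. If $m\equiv_Rn$ and $m\equiv_Ln$, then $m=n$. In particular, $m\equiv_J1$ implies $m=1$.

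For letters $a$ and $b$, call $(a,m)$ a *left drop* if $h(a)m<_Jm$, and $(m,b)$ a *right drop* if $m\,h(b)<_Jm$. Drops are inherited in the following sense.

**(H)** If $(m,b)$ is a right drop and $m\le_Ln$, then $(n,b)$ is a right drop. If $(a,m)$ is a left drop and $m\le_Rn$, then $(a,n)$ is a left drop.

Indeed, if $(n,b)$ is not a right drop, then $n\,h(b)\equiv_Rn$ by (G). Multiplying on the left gives $m\,h(b)\equiv_Rm$. The other case is symmetric.

We start from the decomposition in Schützenberger's proof of (F1) [17]. Let $U_1=V_1=\{\varepsilon\}$ and, for $m\ne1$, with $c$ ranging over letters,
$$U_m=\bigcup\{[n]c:\ n>_Jm,\ n\,h(c)\equiv_Rm\},\qquad V_m=\bigcup\{c[n]:\ n>_Jm,\ h(c)\,n\equiv_Lm\}.$$
For every $m$, let $W_m$ be the union of:

- the set of letters $c$ with $h(c)\not\ge_Jm$;
- the sets $c[n]d$ such that $n>_Jm$, $(c,n)$ is a left drop, $(n,d)$ is a right drop, and $h(c)\,n\,h(d)\not\ge_Jm$.

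**Lemma 10** (after [17]). *We have ${\uparrow}W_m=\{u:h(u)\not\ge_Jm\}$ and $[m]=(U_m\Sigma^*\cap\Sigma^*V_m)\setminus{\uparrow}W_m$.*

*Proof.* If $u$ has a factor in $W_m$, then $h(u)\not\ge_Jm$. Conversely, suppose that $h(u)\not\ge_Jm$, and take a shortest factor of $u$ with this property. It is a letter or has the form $cvd$, with $h(cv)\ge_Jm$ and $h(vd)\ge_Jm$. In the second case, let $n=h(v)$. If $(n,d)$ were not a right drop, then $h(vd)\equiv_Rh(v)$, and so $h(cvd)\equiv_Rh(cv)\ge_Jm$, a contradiction. Symmetrically, $(c,n)$ is a left drop. Finally, $n>_Jh(vd)\ge_Jm$. So the factor is in $W_m$.

If $h(u)=m$, then by (G) the shortest prefix of $u$ whose value is $J$-equivalent to $m$ lies in $U_m$. Symmetrically, $u$ has a suffix in $V_m$, and $u\notin{\uparrow}W_m$ by the first part. Conversely, a word $u$ of the right side has $h(u)\le_Rm$, $h(u)\le_Lm$, and $h(u)\ge_Jm$. So $h(u)=m$ by (G). ∎

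This decomposition needs the suffix operator, which is not available. Our observation is that, next to a drop, the required suffix can be searched for as a factor, because it cannot occur anywhere else.

**Lemma 11.** *Let $(m,b)$ be a right drop, let $h(u)\ge_Jm$, and let $d$ be a letter. Then $ud\in{\uparrow}(V_mb)$ iff $d=b$ and $u\in\Sigma^*V_m$. Symmetrically, if $(a,m)$ is a left drop and $h(u)\ge_Jm$, then $du\in{\uparrow}(aU_m)$ iff $d=a$ and $u\in U_m\Sigma^*$.*

*Proof.* The value of a word of $V_mb$ is $L$-equivalent to $m\,h(b)$, and hence strictly $J$-below $m$. Every factor of $u$ has value $\ge_Jm$. So an occurrence of a word of $V_mb$ in $ud$ must include the last letter. The converse is clear. ∎

**Lemma 12.** *Let $(m,b)$ be a right drop.*

1. *If $(a,m)$ is a left drop, then $a[m]b\in\mathcal I$.*
2. *$[m]b\in\mathcal C$.*

*Proof.* We prove both statements together, assuming them for all $n>_Jm$.

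By the first statement for these $n$, we have $W_m\in\mathcal I$. Next, $V_mb\in\mathcal I$. This is clear for $m=1$. Otherwise, $V_mb$ is a union of sets $c[n]b$ with $n>_Jm$ and $h(c)n\equiv_Lm$. Here $(c,n)$ is a left drop, and $(n,b)$ is a right drop by (H), so the induction hypothesis applies. Symmetrically, $aU_m\in\mathcal I$ whenever $(a,m)$ is a left drop. Finally, $U_m\in\mathcal C$, since it is $\{\varepsilon\}$ or a union of sets $[n]c$ with $n>_Jm$ and $(n,c)$ a right drop.

Under the respective hypotheses, Lemmas 10 and 11 give
$$a[m]b=\Big(\big({\uparrow}(aU_m)\big)\Sigma\ \cap\ \Sigma\big({\uparrow}(V_mb)\big)\Big)\setminus\Sigma({\uparrow}W_m)\Sigma,$$
$$[m]b=\Big(U_m\Sigma^*\Sigma\ \cap\ {\uparrow}(V_mb)\Big)\setminus({\uparrow}W_m)\Sigma.$$
Lemma 9 concludes the proof. ∎

**Proposition 2.** *Every star-free language of bounded variation belongs to $\mathcal C$.*

*Proof.* Let $h$ recognize $L$. As in [12, Theorem 2], $h(L)$ is a union of $R$-classes. Otherwise, there would be words $u,s,t$ with $u\in L$, $us\notin L$, and $h(ust)=h(u)$, and the words $u(st)^j$ would violate bounded variation.

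Hence $L$ is a Boolean combination of languages $h^{-1}(mM)$. If $1\in mM$, such a language is $\Sigma^*$. Otherwise, by considering shortest prefixes, it is the union of the sets $[n]b\Sigma^*$ with $n\notin mM$ and $n\,h(b)\in mM$. By (G), each such pair $(n,b)$ is a right drop, and Lemma 12 applies. ∎

**Step 2:** From ideals to formulas.

**Lemma 13.** *If $K\in\mathcal C$, then $K\Sigma^k$ is definable in $\mathsf{BD}_{hom}$ for all sufficiently large $k$.*

*Proof.* The formula $\langle B\rangle^{j-1}\top$ says that the interval has at least $j$ points. So there is a formula $\mathit{len}_j$ saying that it has exactly $j$ points. We identify a letter with the conjunction of literals that describes it, and argue by induction on the construction of $K$, with $k\ge1$.

Let $K=\{a_0\cdots a_{l-1}\}$ and $k\ge l$. On an interval with $l+k$ points, and for $i<l$, the modality $\langle D\rangle^i$ reaches exactly one interval with $l+k-2i$ points. That interval starts at offset $i$. Thus $K\Sigma^k$ is defined by
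$$\mathit{len}_{l+k}\wedge\bigwedge_{i<l}\langle D\rangle^i\big(\mathit{len}_{l+k-2i}\wedge\mathit{first}(a_i)\big).$$

Finite unions are immediate. If $\varphi$ defines $K\Sigma^k$, then:

- $\langle B\rangle^{k-1}\top\wedge\neg\varphi$ defines $(\Sigma^*\setminus K)\Sigma^k$;
- $\varphi\vee\langle B\rangle\varphi$ defines $(K\Sigma^*)\Sigma^k$;
- $\langle B\rangle\varphi\vee\langle D\rangle\varphi$ defines $\Sigma^*K\Sigma^k\Sigma^+=({\uparrow}K)\Sigma^{k+1}$. ∎

Proposition 2 and Lemma 13 prove $(3)\Rightarrow(2)$.

**Step 3:** The delay cannot be bounded.

The next lemma completes the proof of Theorem 3, since singletons are star-free and have bounded variation.

**Lemma 14.** *For every $k$, there is a nonempty word $v$ such that $v\Sigma^k$ is not definable in $\mathsf{BD}_{hom}$.*

*Proof.* Let $a$ be the letter $\emptyset$ and let $b$ be another letter. Put
$$v_0=a,\qquad v_{k+1}=a\cdot v_kaa^k\cdot v_kba^k\cdot v_k.$$
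Call two words *equivalent* if they satisfy the same $\mathsf{BD}_{hom}$ formulas. We prove by induction on $k$ that $uv_kaa^k$ and $uv_kba^k$ are equivalent for every $u$. The lemma then follows with $v=v_ka$.

Neither word satisfies a proposition letter. It thus suffices to match each proper prefix of either word with an equivalent proper prefix of the other, and to do the same for strict infixes. Let $I$ be such an interval, and note that it omits the last position. If $I$ omits the position where the words differ, we match it with itself. Otherwise $k\ge1$, and $I$ ends $j<k$ positions after that one. There are two cases.

- The interval $I$ contains the final copy of $v_{k-1}$ in $v_k$. This is always so when $I$ is a prefix. Since $v_j$ is a suffix of $v_{k-1}$, the induction hypothesis for $j$ lets us match $I$ with itself.
- Otherwise, $I$ is a strict infix that spells a factor of $v_{k-1}aa^{k-1}$ or of $v_{k-1}ba^{k-1}$. Both words occur in $v_k$ after its first letter. So the same factor occurs as a strict infix of the other word. ∎

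The delay is due to the strictness of *During*, and it disappears under the convention of [5].

**Corollary 2.** *If $\langle D\rangle$ ranges over all proper sub-intervals, then $\mathsf{BD}_{hom}$ defines exactly the star-free languages $L\subseteq\Sigma^+$ of bounded variation.*

*Proof.* Necessity holds as before. For sufficiency, we define $K\setminus\{\varepsilon\}$ for each $K\in\mathcal C$. A word of length $l+1\ge2$ is determined by its length, its prefix of length $l$, and its set of factors of length $l$. By induction, every nonempty word is therefore definable. Boolean operations are immediate. If $\varphi$ defines $K$ and $\varepsilon\notin K$, then $\varphi\vee\langle B\rangle\varphi$ defines $K\Sigma^*$ and $\varphi\vee\langle D\rangle\varphi$ defines ${\uparrow}K$. If $\varepsilon\in K$, both are $\Sigma^*$. ∎

The delay is also irrelevant for safety. The LTL-definable safety properties are the sets of infinite words that have no prefix in a given star-free language (see [7]).

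**Corollary 3.** *A set of infinite words is an LTL-definable safety property iff, for some $\mathsf{BD}_{hom}$ formula $\varphi$, it consists of the words all of whose nonempty finite prefixes satisfy $\varphi$.*

*Proof.* The language of $\neg\varphi$ is star-free, which gives one direction. Conversely, let $L$ be star-free. Then $L\Sigma^*$ is star-free and has bounded variation, so some formula $\psi$ defines $L\Sigma^*\Sigma^k$ for some $k\ge1$. An infinite word has a prefix in this language iff it has one in $L$. We take $\varphi=\neg\psi$. ∎

## 6 Conclusions

The two properties of columns used in [1] to decide $\mathsf{ABD}_{hom}$ also account for its expressive power over finite models. Monotonicity characterizes the logic among the forward first-order properties, and the ordering of columns with equal shadings allows one to eliminate infixes. The role of the infix modality thus depends sharply on *Meets*. With *Meets*, it adds no expressive power, and removing it costs polynomially many subformulas. Without *Meets*, it lifts the prefix logic to all LTL safety properties.

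Two questions remain open. First, we do not know whether infixes can be eliminated with a parse tree of polynomial size. Second, Theorem 3 describes $\mathsf{BD}_{hom}$ with strict infixes only up to a delay, and we do not know whether the least delay of a given language is computable.
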